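\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Max-Norm Approach to Rate-Optimal Private Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies matrix completion from noisy, possibly 1-bit, ratings under user-level joint differential privacy. Suppose that each of $m$ users rates about $k$ of $n$ items, and put $\zeta=n/(m\eps\sqrt k)$, where $\eps$ is the privacy parameter. Privacy is shown to add $(R^2\zeta)^{2/3}$ to the minimax mean squared error over a max-norm ball of radius $R$, and $(R^2\zeta)^{1/2}$ over the corresponding trace-norm ball. The upper and lower bounds agree up to logarithmic factors in these two terms. No incoherence or spectral gap is assumed, and the max-norm upper bound holds for unknown non-uniform sampling probabilities. The estimator runs in polynomial time. It rests on a private constant-factor approximation algorithm for Grothendieck's semidefinite program.
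\end{abstract}

\noindent{\bf Keywords:} 1-bit matrix completion, collaborative filtering, joint differential privacy, max-norm, minimax lower bound, optimal rate of convergence, trace-norm.

\section{Introduction}

A recommender system predicts the tastes of one user from the ratings of others, and its predictions can therefore disclose those ratings \cite{CKNFS}. This has led to the study of matrix completion under differential privacy \cite{MM09}. The appropriate requirement is {\it joint differential privacy} at the level of users \cite{KPRU}. The predictions sent to a user may depend freely on her own ratings, but the predictions sent to everyone else must be insensitive to her whole record.

Jain, Thakkar and Thakurta \cite{JTT} gave the first accuracy guarantee in this model. With $m$ users, $n$ items and at least $\sqrt n$ uniformly sampled ratings per user, their method is consistent over a trace-norm ball when $m\gg n^{5/4}$. They left the dependence of the error on $m$ for future work. Chien, {\it et al.} \cite{Chien} reduced the number of users to about $n$ for matrices that are incoherent, well conditioned and of exactly low rank. Both analyses concern uniform sampling and noiseless ratings. Without privacy, the optimal rates for approximately low-rank matrices are known even when each rating is a single noisy bit \cite{DPBW} and the sampling is non-uniform \cite{CZ}. To our knowledge, the corresponding private rates have remained open.

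In this paper we determine them. Suppose that each user rates $k$ uniformly sampled items on average, and let $\zeta=n/(m\eps\sqrt k)$. We show that the minimax mean squared error from noisy ratings, truncated at one, is
\begin{align}
R\sqrt{\frac{m+n}{mk}}+(R^2\zeta)^{2/3}&\qquad\text{over bounded matrices with }\|M\|_{\max}\le R,\label{r1}\\
R\sqrt{\frac{m+n}{mk}}+(R^2\zeta)^{1/2}&\qquad\text{over bounded matrices with }\|M\|_{*}\le R\sqrt{mn},\label{r2}
\end{align}
up to constants in the first term and logarithmic factors in the second. Both classes contain all matrices of rank at most $R^2$ with entries in $[-1,1]$. The upper bound in \eqref{r1} also holds under non-uniform sampling.

Two consequences are worth noting. First, for fixed $R$ and $\eps$ and growing $k$, about $n/\sqrt k$ users are necessary and sufficient for consistency, against $n/k$ without privacy. At $k=\sqrt n$ this is $n^{3/4}$. Second, privacy separates the two norms. When $m=n$, both classes have non-private rate $k^{-1/2}$, whereas the private rates are $k^{-1/3}$ and $k^{-1/4}$.

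The main difficulty is to maximize a linear function privately over the max-norm ball. Power iteration is a natural tool, but its iterates can concentrate on a few users, and hiding those users then takes too much noise. Incoherence assumptions rule this out. We instead remove a user or an item from the iteration once its accumulated energy is too large. If many are removed, the iterates already form a good solution. If few are removed, a log-convexity argument shows that the remaining submatrix has small spectral norm, and the value of a dual certificate can be halved.

Section \ref{s:pre} collects the facts on matrix norms and privacy that we need. Section \ref{s:main} presents the model, the estimator and the upper and lower bounds, and compares them with earlier work. The private semidefinite solver is described in Section \ref{s:alg}. Section \ref{s:disc} discusses what remains open, and Section \ref{s:proof} contains the proofs.

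\section{Notations and Preliminaries}\label{s:pre}

\noindent{\sc Notation.} There are $m$ users and $n$ items, and $d=m+n\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For a matrix $X$, we write $X_v$ for its $v$-th row, $\|X\|_{2,\infty}=\max_v\|X_v\|$, and $\|X\|_\infty$ for its largest absolute entry. The Frobenius norm and its inner product are $\|\cdot\|_F$ and $\ip\cdot\cdot$, and $\circ$ is the entrywise product. Scalar functions act on matrices entrywise. We put $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Max-norm and trace-norm}

The trace-norm $\|M\|_*$ of $M\in\R^{m\times n}$ is the sum of its singular values. Its max-norm is $\|M\|_{\max}=\min_{M=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}$. They satisfy \cite{LMSS,SS}
\begin{equation}\label{norms}
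\|M\|_*/\sqrt{mn}\le\|M\|_{\max}\le\sqrt{\operatorname{rank}(M)}\,\|M\|_\infty .
\end{equation}
To treat the two norms together, define for $0<\mu\le1$
\[
\cA_\mu=\big\{UV^\top:\ \|U\|_{2,\infty}\le1,\ \|V\|_{2,\infty}\le1,\ \|U\|_F^2\le\mu m,\ \|V\|_F^2\le\mu n\big\},
\qquad h_\mu(A)=\sup_{H\in\cA_\mu}\ip AH ,
\]
where the factors may have any number of columns. Related interpolations appear in \cite{FSS}. The set $\cA_\mu$ is symmetric, and concatenating rescaled factors shows that it is convex. Its members have trace-norm at most $\mu\sqrt{mn}$, and $\cA_1$ is the unit max-norm ball. The program defining $h_1(A)$ is Grothendieck's semidefinite program.

\subsection{Rademacher complexity}

The first part of the next lemma is the bound of Srebro and Shraibman \cite{SS}. Because it holds for any sampling probabilities, it yields guarantees for max-norm constrained likelihood methods under non-uniform sampling, as shown by Cai and Zhou \cite{CZ}. We use it in the same way.

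\begin{lemma}\label{l:rad}
Let $\omega\in\{0,1\}^{m\times n}$ have independent entries with means $p_{ij}$, and put $N=\sum_{i,j}p_{ij}$ and $\eta=\sqrt{d/N}$. Let $\chi$ be an independent matrix of i.i.d.\ uniform signs.
\begin{enumerate}
\item[(i)] $\E\,h_1(\chi\circ\omega)\le3N\eta$.
\item[(ii)] If $p_{ij}\equiv k/n$ with $k\ge\log d$, then $\E\|\chi\circ\omega\|$ and $\E\|\omega-\E\omega\|$ are at most $CN\eta/\sqrt{mn}$. In particular, $\E\,h_\mu(\chi\circ\omega)\le C\mu N\eta$.
\end{enumerate}
\end{lemma}

\subsection{Joint differential privacy}

Each user $i$ holds a record $\mathcal D_i$, which lists the items that she rated and her ratings. An algorithm returns one output to each user.

\begin{definition}[\cite{KPRU}]
An algorithm is {\it $(\eps,\delta)$-jointly private} if the following holds for every $i$ and every two data sets that differ only in $\mathcal D_i$. If $O$ and $O'$ are the outputs to all users other than $i$ on the two data sets, then $\PP(O\in E)\le e^\eps\,\PP(O'\in E)+\delta$ for every measurable set $E$.
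\end{definition}

Our algorithms are {\it billboard protocols} \cite{HHRRW}. They post a bounded number of messages
\[
y_s=\sum_{i=1}^m g_{s,i}(\mathcal D_i,y_1,\dots,y_{s-1})+\mathcal N(0,\sigma_s^2I),
\]
where $\sigma_s$ and the decision to stop depend only on earlier messages. Each user computes her output from her record and the messages. The protocol has {\it cost} at most $\rho$ if
\begin{equation}\label{cost}
\sum_s\|g_{s,i}\|^2/\sigma_s^2\le\rho/2
\end{equation}
for every user, every record and every sequence of messages. Costs add when protocols are run in succession. The following accounting rule is standard \cite{BS,FZ}.

\begin{lemma}\label{l:priv}
Let $0<\eps\le1$ and $0<\delta\le1/2$. A billboard protocol of cost at most $\eps^2/(16\log(1/\delta))$ is $(\eps,\delta)$-jointly private.
\end{lemma}

\section{Private Max-Norm Constrained Estimate}\label{s:main}

This section introduces the estimator and states matching upper and lower bounds on its risk.

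\subsection{Observation model}

User $i$ rates item $j$ when $\omega_{ij}=1$, which happens with probability $p_{ij}$. The rating $Y_{ij}\in[-1,1]$ has mean
\begin{equation}\label{model}
\Theta_{ij}=f(M^*_{ij}),
\end{equation}
where $M^*$ is unknown and $f$ is a known link. All the variables $\omega_{ij}$ and $Y_{ij}$ are independent. The probabilities $p_{ij}$ are unknown. We are given only their sum $N$ and a number $k$ such that
\begin{equation}\label{rowsum}
\sum_{j=1}^np_{ij}\le k\qquad\text{for every user }i.
\end{equation}
The sampling is {\it uniform} if $p_{ij}\equiv k/n$, in which case $N=mk$. An estimator returns the $i$-th row of a matrix $\hat\Theta$ to user $i$. Its error is measured by
\[
\|\hat\Theta-\Theta\|_\Pi^2=\frac1N\sum_{i,j}p_{ij}(\hat\Theta_{ij}-\Theta_{ij})^2 ,
\]
which is $\|\hat\Theta-\Theta\|_F^2/(mn)$ under uniform sampling. Privacy is required on all data sets, whether or not they follow the model.

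\medskip\noindent{\sc Examples}:
\begin{enumerate}
\item (Bounded ratings): $f(x)=(x\wedge1)\vee(-1)$ and $\|M^*\|_\infty\le1$, so that $\Theta=M^*$. Noiseless ratings are a special case.
\item (1-bit logistic model): $Y_{ij}\in\{\pm1\}$ and $f=\tanh$.
\item (1-bit probit model): $Y_{ij}$ is the sign of $M^*_{ij}+Z_{ij}$ with $Z_{ij}$ standard normal, and $f(x)=2\PP(Z_{11}\le x)-1$.
\end{enumerate}

We consider the parameter spaces
\[
\cK_{\max}(R)=\{M:\|M\|_\infty\le1,\ \|M\|_{\max}\le R\},\qquad
\cK_*(R)=\{M:\|M\|_\infty\le1,\ \|M\|_*\le R\sqrt{mn}\}.
\]
By \eqref{norms}, $\cK_{\max}(R)\subseteq\cK_*(R)$. The rates are expressed through
\begin{equation}\label{params}
\eta=\sqrt{\frac dN},\qquad\zeta=\frac{n\sqrt k}{N\eps},\qquad\bar\zeta=\zeta\,(\log d)^2\sqrt{\log(1/\delta)} .
\end{equation}

\subsection{The estimator}

We use the matching loss of the link \cite{AHW}, namely $\ell(x,y)=\int_0^xf(t)\,dt-xy$. In Example 2 it is the negative log-likelihood up to an additive constant. Put
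\[
\hat L(M)=\frac1N\sum_{i,j}\omega_{ij}\,\ell(M_{ij},Y_{ij}),\qquad L(M)=\E\hat L(M).
\]
The estimator decreases $\hat L$ by Frank--Wolfe steps. Each step calls the procedure of Section \ref{s:alg}, which maximizes a linear function over $\cA_\mu$ to within the factor $c_*=1/60000$ and an additive error. Its output is enlarged by $1/c_*$ to compensate for this factor.

There are two tuning parameters, $\mu$ and a target error $\gamma$. If $\gamma>1$, we return $\hat\Theta=0$. Otherwise set
\[
J=\lceil R^2/\gamma\rceil,\qquad r_0=\frac{R}{c_*\mu},\qquad K=6k+8\log d,\qquad M_0=0,
\]
and do the following for $t=0,\dots,J-1$.
\begin{enumerate}
\item[(1)] Each user forms her row of $A_t=\omega\circ(Y-f(M_t))/(2\sqrt K)$. A user with more than $K$ ratings uses a zero row instead. Thus every row has norm at most one.
\item[(2)] Run the procedure of Section \ref{s:alg} on $A_t$ with parameters $\mu$, $\rho=\eps^2/(16J\log(1/\delta))$ and $\beta=d^{-4}/J$. Call its output $H_t$.
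\item[(3)] Each user computes her row of $M_{t+1}=(1-\alpha_t)M_t+\alpha_tr_0H_t$, where $\alpha_t=2/(t+2)$.
\end{enumerate}
The estimates are $\hat M=M_J$ and $\hat\Theta=f(\hat M)$.

\subsection{Upper bounds}

\noindent{\bf Condition U}:
\begin{enumerate}
\item[(U1)] $f:\R\to[-1,1]$ is non-decreasing and 1-Lipschitz;
\item[(U2)] $1\le k\le n$, $R\ge1$, $0<\eps\le1$ and $0<\delta\le1/2$.
\end{enumerate}

\begin{theorem}\label{t:max}
Assume Condition U, and take $\mu=1$ and $\gamma=R\eta\vee(R^2\bar\zeta)^{2/3}$. The estimator is $(\eps,\delta)$-jointly private. For all sampling probabilities satisfying \eqref{rowsum} and all $M^*$ with $\|M^*\|_{\max}\le R$,
\[
\E\|\hat\Theta-\Theta\|_\Pi^2\le C\min\Big\{1,\ R\sqrt{d/N}+(R^2\bar\zeta)^{2/3}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{t:tr}
Assume Condition U, uniform sampling and $k\ge\log d$, and take $\mu=\gamma=R\eta\vee(R^2\bar\zeta)^{1/2}$. The estimator is $(\eps,\delta)$-jointly private. For all $M^*\in\cK_*(R)$,
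\[
\frac1{mn}\E\|\hat\Theta-\Theta\|_F^2\le C\min\Big\{1,\ R\sqrt{d/N}+(R^2\bar\zeta)^{1/2}\Big\}.
\]
\end{theorem}

\begin{remark}
(i) The model \eqref{model} need not be correct. In the setting of Theorem \ref{t:max} with $\gamma\le1$, the proof gives $\E L(\hat M)\le\min_{\|M\|_{\max}\le R}L(M)+C\gamma$ for arbitrary independent ratings in $[-1,1]$.

(ii) Suppose that $\|M^*\|_\infty\le1$ and $f'\ge\lambda>0$ on $[-1,1]$. Then $\hat M$, clipped to $[-1,1]$, estimates $M^*$ itself with the same bounds multiplied by $\lambda^{-2}$.
\end{remark}

\subsection{Information-theoretic lower bounds}

The next theorem applies to all jointly private algorithms, with no restriction on their form or running time. Its assumption on $f$ holds in the three examples.

\begin{theorem}\label{t:low}
Assume Condition U, uniform sampling, ratings in $\{\pm1\}$ and $\delta\le1/m$. Assume also that $f(2t)\ge t$ and $f(-2t)\le-t$ for $0\le t\le1/2$. Then every $(\eps,\delta)$-jointly private estimator satisfies
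\begin{align}
\sup_{M^*\in\cK_{\max}(R)}\frac1{mn}\E\|\hat\Theta-\Theta\|_F^2&\ge c\min\Big\{1,\ R\sqrt{d/N}+(R^2\zeta)^{2/3}\Big\},\label{low1}\\
\sup_{M^*\in\cK_*(R)}\frac1{mn}\E\|\hat\Theta-\Theta\|_F^2&\ge c\min\Big\{1,\ R\sqrt{d/N}+(R^2\zeta)^{1/2}\Big\}.\label{low2}
\end{align}
\end{theorem}

The upper and lower bounds differ only in constants and in the replacement of $\zeta$ by $\bar\zeta$. This gives \eqref{r1} and \eqref{r2}, the latter for $k\ge\log d$.

The two exponents have a simple explanation. Privacy prevents the system from learning a taste that is shared by too few users. A trace-norm ball can spend its whole radius on a minority of the users, split into small groups with strong tastes. A max-norm ball bounds every user's factor separately, so many independent tastes can coexist only if all of them are weak.

\subsection{Comparison to prior work}

The closest work is that of Jain, Thakkar and Thakurta \cite{JTT}, who introduced the division of a Frank--Wolfe step into a public and a local part. For noiseless ratings, uniform sampling and $m>n$, their Corollary 3.1 bounds the error over $\cK_*(R)$ by
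\[
\frac{R^{4/3}n^{11/12}}{k^{7/12}\sqrt{m\eps}}+\Big(\frac{R\sqrt n}{k}\Big)^{2/3},
\qquad\text{while Theorem \ref{t:tr} gives}\qquad
\frac{R\,n^{1/2}}{k^{1/4}\sqrt{m\eps}}+\frac R{\sqrt k}.
\]
Here both bounds are written in our notation and without logarithms. The privacy term is smaller by a factor of at least $n^{1/12}$ for every $k$, and $\sqrt n$ ratings per user are no longer needed. Theorem \ref{t:max} improves the bound further for bounded low-rank matrices.

Chien, {\it et al.} \cite{Chien} analyzed private alternating least squares, which needs about $n$ users and polylogarithmically many ratings per user. Their error decays faster in $m$, but on a much smaller class: the matrix has exactly low rank, is incoherent, and is observed uniformly and without noise. Their bound also grows polynomially with the condition number. Theorem \ref{t:max} makes none of these assumptions, and it gives consistency with fewer users than items once $k$ exceeds a polylogarithm.

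Several of our tools have precedents. Private power iteration was analyzed by Hardt and Price \cite{HP}, and a variant that filters rows was given by Nguyen, Ene and Nguyen \cite{NEN}. Those methods approximate singular vectors, whereas we need to approximate $h_\mu$. Grothendieck's inequality has been used for the private release of marginals \cite{DNT} and of cuts \cite{EKKL}. Our dual certificate is a Grothendieck factorization \cite{Tropp}, and searching for one by reweighting is familiar from non-private solvers \cite{KL}. The lower bound uses the score attack \cite{CWZ}, a form of the fingerprinting method \cite{BUV}. The exponent $2/3$ also occurs for private generalized linear models with smooth losses \cite{ABGMU}.

\section{Computational Algorithm}\label{s:alg}

The input is a matrix $A\in\R^{m\times n}$ whose $i$-th row is held by user $i$ and has norm at most one. The parameters are $\mu\in[1/n,1]$, $\rho\in(0,1]$ and $\beta\in(0,1/2]$. Index the coordinates of $\R^d$ by the users followed by the items, and let
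\[
B=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
For a matrix with $d$ rows, the subscripts ``us'' and ``it'' select the user rows and the item rows. Let $T$ be the smallest odd positive integer with $4^{T-1}\ge6400n^3T$, so that $T\le C\log d$. With $C_0$ a large absolute constant, put
\[
D=\lceil C_0\log(d/\beta)\rceil,\qquad b_{\min}=10^5\,Tn\sqrt{D\mu/\rho},\qquad c_0=1/40000 .
\]
The procedure maintains a level $b$ and a nonnegative vector $q\in\R^d$, which together certify that $h_\mu(A)\le3b/2$. Start with $b=\mu m\sqrt n$ and $q=0$, and repeat the following {\it round} while $b\ge b_{\min}$.

\begin{enumerate}
\item[(1)] {\it Weights.} Set $w_v=q_v+b/(\mu m)$ for each user $v$ and $w_v=q_v+b/(\mu n)$ for each item $v$. Put $W=\operatorname{diag}(w)$ and $\sigma=b/(300n\sqrt{T\mu})$.

\item[(2)] {\it Censored power iterations.} For $t=1,\dots,T$, make a {\it run} of length $t$. It starts from $x^{t,0}=0\in\R^{d\times D}$ and computes
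\begin{equation}\label{run}
z^{t,s}=16W^{-1}(Bx^{t,s-1}+\xi^{t,s})\quad(1\le s\le t),\qquad x^{t,s}=P_sz^{t,s}\quad(1\le s<t).
\end{equation}
The user rows of $\xi^{t,s}$ are zero, and its item rows have fresh i.i.d.\ $\mathcal N(0,\sigma^2/D)$ entries. At the end of the run, define $P_t$ as the coordinate projection onto
\[
\Big\{v:\ \sum_{s\le t}\|z_v^{s,s}\|^2\le1\Big\}.
\]
As a {\it safeguard}, a row $x_v^{t,s}$ is replaced by zero if it would make $\sum_{s'\le s}\|x_v^{t,s'}\|^2$ exceed $4$.

\item[(3)] {\it Candidate.} Form the $d\times TD$ matrices $Z=(z^{1,1},\dots,z^{T,T})$ and $X=(x^{1,0},\dots,x^{T,T-1})$. Project each row of $Z$ and of $X/2$ onto the unit ball, and call the results $\bar Z$ and $\bar X$. Put
\[
U=\frac{(\bar Z_{\rm us},\bar X_{\rm us})}{\sqrt2},\qquad V=\frac{(\bar X_{\rm it},\bar Z_{\rm it})}{\sqrt2},\qquad\kappa=\frac{\|U\|_F^2}{\mu m}+\frac{\|V\|_F^2}{\mu n}.
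\]
Post $\hat\kappa=\kappa+\mathcal N(0,1/D)$, and let $H=UV^\top/\big(1\vee(\hat\kappa+1)\big)$.

\item[(4)] {\it Test.} Post $\ip AH+\mathcal N(0,c_0^2b^2/D)$. If the posted value is at least $2c_0b$, return $H$.

\item[(5)] {\it Update.} Let $\cC=\{v:\|Z_v\|>1\}$ be the set of coordinates removed by $P_T$. Replace $q$ by $q/4+9\,w\circ\mathbf 1_{\cC}$ and $b$ by $b/2$.
\end{enumerate}
If no round returns a matrix, return $H=0$.

Each run uses only projections that were fixed by earlier runs. Apart from the safeguard, it is therefore a linear Gaussian recursion given the past, which is the reason for restarting.

\begin{theorem}\label{t:oracle}
The procedure is a billboard protocol of cost at most $\rho$, in which user $i$ obtains the $i$-th row of $H$. Its output always lies in $\cA_1$. With probability at least $1-\beta$,
\begin{equation}\label{oracle}
H\in\cA_\mu\qquad\text{and}\qquad\ip AH\ge c_*\,h_\mu(A)-b_{\min}.
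\end{equation}
It uses $O((\log d)^3\log(d/\beta))$ products of $B$ with a vector.
\end{theorem}

The estimator of Section \ref{s:main} needs $M_t$ only on the observed entries. It can thus be computed in factored form with $J(d+\sum_{i,j}\omega_{ij})$ arithmetic operations, evaluations of $f$ and Gaussian draws, up to a polylogarithmic factor. The proof shows that $J\le2k$.

\section{Discussion}\label{s:disc}

We have determined the cost of user-level privacy in noisy matrix completion over max-norm and trace-norm balls. The estimator accesses the data only through noisy sums over users, and the lower bounds show that a general jointly private algorithm cannot do substantially better. The numerical constants were chosen to keep the proofs short and are far from practical.

The logarithmic gap between $\zeta$ and $\bar\zeta$ remains. Our upper bounds cover noiseless ratings, but the lower bounds use the noise, so we make no claim of optimality in the noiseless case. We also do not determine the optimal rates for matrices of exactly low rank or under pure differential privacy.

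\section{Proofs}\label{s:proof}

\subsection{Proof of Theorems \ref{t:max} and \ref{t:tr}}

We use Theorem \ref{t:oracle}, which is proved in Section \ref{s:pforacle}. If $\gamma>1$, there is nothing to prove, so assume $\gamma\le1$. Since $N\le mk$, we have $\eta^2\ge1/k\ge1/n$. Hence $\mu\in[1/n,1]$ in both theorems. Also $R\eta\le\gamma\le1$, so that
\[
J\le2R^2/\gamma\le2/\eta^2\le2k.
\]
The $i$-th rows of $M_t$ and $A_t$ are functions of $\mathcal D_i$ and the earlier messages. The estimator is therefore a billboard protocol of cost at most $J\rho$, and privacy follows from Lemma \ref{l:priv}.

\medskip\noindent{\it Optimization error.} By (U1), $\ell(\cdot,y)$ is convex and 2-Lipschitz, vanishes at zero, and has a 1-Lipschitz derivative. Fix $M^\circ\in(R/\mu)\cA_\mu$, and put
\[
\mathcal B=r_0\cA_\mu,\qquad Q=\sup_{M\in\mathcal B}\frac1N\sum_{i,j}\omega_{ij}M_{ij}^2,\qquad\Delta=\frac{2\sqrt K\,r_0\,b_{\min}}N .
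\]
As $K\ge6k$, Chernoff's bound shows that a given user has more than $K$ ratings with probability at most $2^{-K}\le d^{-5}$. So, with probability at least $1-2d^{-4}$, no user has more than $K$ ratings and \eqref{oracle} holds in all $J$ calls. On this event every $M_t$ lies in $\mathcal B$, we have $\nabla\hat L(M_t)=-(2\sqrt K/N)A_t$, and
\[
\ip{A_t}{r_0H_t}\ge(R/\mu)h_\mu(A_t)-r_0b_{\min}\ge\ip{A_t}{M^\circ}-r_0b_{\min}.
\]
Thus $\ip{\nabla\hat L(M_t)}{r_0H_t-M^\circ}\le\Delta$. As in the usual Frank--Wolfe analysis \cite{Jaggi}, smoothness and convexity give
\begin{align*}
\hat L(M_{t+1})&\le\hat L(M_t)+\alpha_t\ip{\nabla\hat L(M_t)}{r_0H_t-M_t}+2\alpha_t^2Q\\
&\le\hat L(M_t)-\alpha_t\big(\hat L(M_t)-\hat L(M^\circ)-\Delta\big)+2\alpha_t^2Q .
\end{align*}
Since $\alpha_0=1$, induction yields $\hat L(M_t)-\hat L(M^\circ)\le\Delta+8Q/(t+2)$ for all $t\ge1$.

We have $K\le Ck\log d$ and $T,D\le C\log d$. Therefore
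\[
\Delta\le CR\bar\zeta\sqrt{J/\mu}\le\frac{CR^2\bar\zeta}{\sqrt{\gamma\mu}}\le C\gamma .
\]
The last step uses $\mu=1$ and $R^2\bar\zeta\le\gamma^{3/2}$ in Theorem \ref{t:max}, and $\mu=\gamma$ and $R^2\bar\zeta\le\gamma^2$ in Theorem \ref{t:tr}.

\medskip\noindent{\it Sampling error.} Symmetrization, the contraction principle \cite{LT} and Lemma \ref{l:rad} give, in both theorems,
\[
\E\sup_{M\in\mathcal B}|\hat L(M)-L(M)|\le\frac{8r_0}N\,\E\,h_\mu(\chi\circ\omega)\le CR\eta\le C\gamma.
\]
Outside the event above we still have $\hat M\in r_0\cA_1$, so $L(\hat M)-L(M^\circ)\le4r_0$. This contributes at most $8r_0d^{-4}\le CR\eta$ to the expectation. Altogether,
\begin{equation}\label{excess}
\E L(\hat M)-L(M^\circ)\le C\gamma\,\big(1+\E Q/R^2\big).
\end{equation}
Finally, if $\Phi$ is convex with a 1-Lipschitz derivative, then $\Phi(x)-\Phi(x')-\Phi'(x')(x-x')$ lies between $(\Phi'(x)-\Phi'(x'))^2/2$ and $(x-x')^2/2$. Taking $\Phi'=f$ and using \eqref{model}, we obtain for every $M$
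\begin{equation}\label{bregman}
\tfrac12\|f(M)-\Theta\|_\Pi^2\le L(M)-L(M^*)\le\tfrac12\|M-M^*\|_\Pi^2 .
\end{equation}

\medskip\noindent{\it The max-norm ball.} Take $M^\circ=M^*$. Members of $\mathcal B$ have entries bounded by $r_0=R/c_*$, so $\E Q\le CR^2$. Theorem \ref{t:max} follows from \eqref{excess} and \eqref{bregman}.

\medskip\noindent{\it The trace-norm ball.} By the singular value decomposition, $M^*=RUV^\top$ with $\|U\|_F^2\le m$ and $\|V\|_F^2\le n$. Set to zero the rows of $U$ and $V$ whose squared norm exceeds $1/\mu$, and let $M^\circ$ be the resulting matrix. Then $M^\circ\in(R/\mu)\cA_\mu$. It agrees with $M^*$ except on at most $\mu m$ rows and $\mu n$ columns, where it vanishes. As $\|M^*\|_\infty\le1$, \eqref{bregman} gives $L(M^\circ)-L(M^*)\le\mu=\gamma$.

It remains to bound $Q$. For any $UV^\top\in\cA_\mu$, with factors as in the definition, put $u_i=\|U_i\|^2$ and $v_j=\|V_j\|^2$. These numbers lie in $[0,1]$, and their sums are at most $\mu m$ and $\mu n$. Hence
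\[
\sum_{i,j}\omega_{ij}(UV^\top)_{ij}^2\le u^\top\omega v\le\mu^2N+\mu\sqrt{mn}\,\|\omega-\E\omega\| .
\]
Lemma \ref{l:rad}(ii) and $\eta\le\mu$ give $\E Q\le r_0^2(\mu^2+C\mu\eta)\le CR^2$. Theorem \ref{t:tr} now follows from \eqref{excess} and \eqref{bregman}. \qed

\subsection{Proof of Theorem \ref{t:low}}

Let $p=k/n$ and $0<\tau\le\tau_0:=1/50$. Let $\psi(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density vanishes at the endpoints and has Fisher information $\int(\psi')^2/\psi=\pi^2/\tau^2$. We first treat one group of users with a common taste.

\begin{lemma}\label{l:group}
Let $\mathcal G$ be a set of $g$ users, and let $I_1,\dots,I_a$ be disjoint sets of $l$ items each. Draw $\theta_1,\dots,\theta_a$ independently from $\psi$. Suppose that $\Theta_{ij}=\theta_u$ for $i\in\mathcal G$ and $j\in I_u$, and that the rest of $\Theta$ is independent of $\theta$. Assume either
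\begin{enumerate}
\item[(a)] $gpl\tau^2\le1$, or
\item[(b)] $a=n$, $l=1$ and $g\le m\zeta/(2\tau)$.
\end{enumerate}
Then, in the setting of Theorem \ref{t:low}, every $i_0\in\mathcal G$ satisfies
\[
\frac1{al}\sum_{u=1}^a\sum_{j\in I_u}\E(\hat\Theta_{i_0j}-\Theta_{i_0j})^2\ge\frac{\tau^2}{40}.
\]
\end{lemma}

\begin{proof}
Suppose not. Let $\hat\theta_u$ be the average of $\hat\Theta_{i_0j}$ over $j\in I_u$, clipped to $[-\tau,\tau]$. Then $\E\|\hat\theta-\theta\|^2\le a\tau^2/40$. The score vector $S_i\in\R^a$ of a user $i\in\mathcal G$ has coordinates
\[
S_{iu}=\sum_{j\in I_u}\frac{\omega_{ij}Y_{ij}}{1+\theta_uY_{ij}} .
\]
Given $\Theta$, the variables $S_{iu}$ are independent, with mean zero and variance $pl/(1-\theta_u^2)\le2pl$. The data take finitely many values, and their likelihood is a polynomial in $\theta$. Integration by parts in $\theta_u$ therefore gives
\[
\E\Big[(\hat\theta_u-\theta_u)\Big(\sum_{i\in\mathcal G}S_{iu}+\frac{\psi'(\theta_u)}{\psi(\theta_u)}\Big)\Big]=1 .
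\]
Sum over $u$. By Cauchy--Schwarz, the terms with $\psi'/\psi$ contribute at most $a\pi/\sqrt{40}<a/2$. Writing $F_i=\ip{\hat\theta-\theta}{S_i}$, we get
\begin{equation}\label{score}
\sum_{i\in\mathcal G}\E F_i\ge a/2 .
\end{equation}

Under (a), Cauchy--Schwarz bounds the left side of \eqref{score} by $\sqrt{a\tau^2/40}\,\sqrt{2agpl}\le a/\sqrt{20}$, a contradiction.

Now assume (b). We have $|F_i|\le\Gamma_i:=4\tau\sum_j\omega_{ij}$, so $\E F_{i_0}\le4\tau k$. For $i\ne i_0$, replace $\mathcal D_i$ by a copy that is independent of the data given $\Theta$. Let $\hat\theta'$ be the resulting estimate, and put $F_i'=\ip{\hat\theta'-\theta}{S_i}$ with the original score $S_i$. Given $\Theta$, the vectors $\hat\theta'$ and $S_i$ are independent. Hence
\[
\E F_i'=0,\qquad\E|F_i'|\le\big(2p\,\E\|\hat\theta'-\theta\|^2\big)^{1/2}\le\tau\sqrt{k/20}.
\]
Condition on $\Theta$ and on both data sets. Since $\hat\theta$ is computed from the output to a user other than $i$, the privacy inequality holds between the laws of $F_i$ and $F_i'$, in both directions. Both variables are bounded by $\Gamma_i$. Integrating tail probabilities gives, conditionally,
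\[
\E(F_i)_+\le e^\eps\,\E(F_i')_++\delta\Gamma_i,\qquad\E(F_i)_-\ge e^{-\eps}\,\E(F_i')_--\delta\Gamma_i .
\]
Subtract, use $e^\eps-1\le2\eps$, and remove the conditioning to obtain
\[
\E F_i\le\E F_i'+2\eps\,\E|F_i'|+2\delta\,\E\Gamma_i\le\eps\tau\sqrt{k/5}+8\delta\tau k .
\]
Condition (b) says that $g\eps\tau\sqrt k\le n/2$, and we also have $g\delta\le1$. So the left side of \eqref{score} is at most $n/(2\sqrt5)+12\tau k<n/2$, again a contradiction.
\end{proof}

We now put priors on the parameter spaces. By the assumption on $f$, we can choose for each $|t|\le1/2$ a preimage $f^{-1}(t)$ of absolute value at most $2|t|$. Set $M^*=f^{-1}(\Theta)$. Let
\[
r=\lfloor R^2/(4\tau^2)\rfloor\ge R^2/(8\tau^2).
\]
If $\|\Theta\|_\infty\le\tau$ and $\Theta$ has at most $r$ distinct nonzero rows, or at most $r$ distinct nonzero columns, then $M^*$ has rank at most $r$. By \eqref{norms}, it belongs to $\cK_{\max}(R)$.

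\medskip\noindent{\it Groups of users.} Partition the users into at most $r$ groups of size at most $\lceil m/r\rceil$. Give each group an independent row drawn from $\psi^{\otimes n}$, so that $a=n$ and $l=1$. A group of size one satisfies both (a) and (b), because $m\zeta=n/(\eps\sqrt k)\ge1$. Any larger group has size at most $2m/r\le16m\tau^2/R^2$. Thus every group satisfies (a) for the first of the following choices, and (b) for the second:
\[
\tau^2=\tau_0^2\wedge\frac R4\sqrt{\frac n{mk}},\qquad\qquad\tau^2=\tau_0^2\wedge\Big(\frac{R^2\zeta}{32}\Big)^{2/3}.
\]
In each case Lemma \ref{l:group} shows that the Bayes risk is at least $\tau^2/40$.

\medskip\noindent{\it Groups of items.} Take $a=r\wedge n$ disjoint sets of $l=\lfloor n/a\rfloor$ items. They cover at least half of the items. Let each user form her own group, with an independent $\theta$, and let the uncovered columns be zero. Either $l=1$, or $pl\le k/r\le8k\tau^2/R^2$. So (a) holds for $\tau^2=\tau_0^2\wedge R/(3\sqrt k)$, and the Bayes risk is at least $\tau^2/80$.

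Since $d/N=1/k+n/(mk)$, the largest of these three bounds proves \eqref{low1}.

\medskip\noindent{\it A minority with strong tastes.} Now take
\[
\tau=\tau_0,\qquad g=m\wedge\lfloor25m\zeta\rfloor,\qquad r'=\lfloor m/g\rfloor\wedge\lfloor R\sqrt{m/g}\rfloor\ge1.
\]
Then (b) holds and $g\ge m(1\wedge\zeta)$. Form $r'$ groups of $g$ users, with independent rows drawn from $\psi^{\otimes n}$, and let all other rows be zero. We have
\[
\|M^*\|_*\le\sqrt{r'}\,\|M^*\|_F\le2\tau r'\sqrt{gn}\le R\sqrt{mn},
\]
so $M^*\in\cK_*(R)$. The groups contain a fraction $r'g/m\ge\frac12(1\wedge R\sqrt\zeta)$ of the users, and each of these users has mean squared error at least $\tau_0^2/40$. Together with \eqref{low1} and $\cK_{\max}(R)\subseteq\cK_*(R)$, this proves \eqref{low2}. \qed

\subsection{Proof of Theorem \ref{t:oracle}}\label{s:pforacle}

The following lemma shows that removing coordinates in the course of a power iteration cannot hide a large singular value among those that remain.

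\begin{lemma}\label{l:nested}
Let $G$ be symmetric, and let $P_1,\dots,P_T$ be orthogonal projections with decreasing ranges, where $T\ge2$. For every unit vector $y$ in the range of $P_T$,
\[
\|P_1GP_2G\cdots P_{T-1}Gy\|\ge\|P_TGy\|^{T-1}.
\]
\end{lemma}

\begin{proof}
We may assume $P_TGy\ne0$. Put $y_0=y$ and $y_s=P_{T-s}Gy_{s-1}$. For $1\le s\le T-2$, the vector $y_{s-1}$ lies in the range of $P_{T-s-1}$. Hence
\[
\|y_s\|^2=\ip{y_s}{Gy_{s-1}}=\ip{Gy_s}{y_{s-1}}=\ip{y_{s+1}}{y_{s-1}}\le\|y_{s+1}\|\,\|y_{s-1}\| .
\]
The ratios $\|y_s\|/\|y_{s-1}\|$ are therefore non-decreasing, and the first is at least $\|P_TGy\|$.
\end{proof}

\noindent{\it Step 1: cost.} In \eqref{run}, post the item rows of $Bx^{t,s-1}+\xi^{t,s}$. By induction, all item rows, item weights and item removals are functions of the messages. Those of user $i$ are functions of the messages and $A_i$. The procedure is thus a billboard protocol, since the part of $\kappa$ that involves $V$ is already public. The rows of $U$ and $V$ always have norm at most one, so $H\in\cA_1$.

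User $i$ contributes the outer product of $A_i$ and $x_i^{t,s-1}$ to the message in \eqref{run}. By the safeguard, the squared norms of these contributions sum to at most $4$ in each run. She contributes at most $1/(\mu m)\le\sqrt n/b$ to $\kappa$, and at most $\sqrt n$ in absolute value to $\ip AH$. As $n\le n^2\mu$, one round adds at most
\[
\frac{4TD}{\sigma^2}+\frac{Dn}{b^2}+\frac{Dn}{c_0^2b^2}\le2\cdot10^9\,\frac{T^2Dn^2\mu}{b^2}
\]
to the sum in \eqref{cost}. The levels halve and stay at or above $b_{\min}$, so the total is at most $\frac43\cdot2\cdot10^9\cdot10^{-10}\rho\le\rho/2$. There are at most $1+\log_2m$ rounds, each with at most $T^2D$ products of $B$ with a vector.

\medskip\noindent{\it Step 2: the good event.} We analyze the procedure without the safeguard, and show that on a good event the safeguard would never act. On that event the two versions, driven by the same noise, coincide.

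Fix a round. Regarding the projections as fixed, consider the recursion in $\R^d$
\begin{equation}\label{scalar}
u^1=16W^{-1}g^1,\qquad u^s=16W^{-1}(BP_{s-1}u^{s-1}+g^s).
\end{equation}
Here the $g^s$ are independent, with i.i.d.\ $\mathcal N(0,\sigma^2)$ item coordinates and zero user coordinates. Let $\nu_v^s$ be the variance of $u_v^s$. It depends on the projections only through $P_1,\dots,P_{s-1}$. For $s\le t$, given everything before run $t$, the row $z_v^{t,s}$ has law $\mathcal N(0,\nu_v^sI_D/D)$.

The good event is that, in every round and for all $v$ and $s\le t$,
\begin{equation}\label{good}
\tfrac12\nu_v^s\le\|z_v^{t,s}\|^2\le2\nu_v^s,\qquad\|\xi_v^{t,t}\|^2\le2\sigma^2,\qquad|\hat\kappa-\kappa|\le1,
\end{equation}
and that the noise in the test is at most $c_0b$ in absolute value. By the chi-square and Gaussian tail bounds, each condition fails with conditional probability at most $2e^{-D/16}$. There are at most $3dT^2(1+\log_2m)$ conditions. For $C_0$ large enough, the good event has probability at least $1-\beta$. We work on it from now on.

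Put $e_v=\|\bar Z_v\|^2=1\wedge\|Z_v\|^2$. The ranges of the $P_s$ decrease, and by their definition
\[
\sum_{s:\,(P_s)_{vv}=1}\|z_v^{s,s}\|^2\le e_v .
\]
Moreover, \eqref{good} gives $\|z_v^{t,s}\|^2\le4\|z_v^{s,s}\|^2$. It follows that
\[
\sum_{s<t}\|x_v^{t,s}\|^2\le4e_v\le4\quad\text{for every }t,\qquad\text{and}\qquad\|X_v\|^2\le4e_v .
\]
So the safeguard never acts, $\bar X=X/2$, and the row of $U$ or $V$ indexed by $v$ has squared norm at most $e_v$. Also $1\vee(\hat\kappa+1)\ge1\vee\kappa$. Dividing each of $U$ and $V$ by the square root of the left side shows that $H\in\cA_\mu$.

\medskip\noindent{\it Step 3: if $\sum_{v\in\cC}w_v\ge b/36$, the test succeeds.} Let $\mathcal E=\sum_vw_ve_v$. Since $e_v=1$ on $\cC$, we have $\mathcal E\ge b/36$. With $\Xi=(\xi^{1,1},\dots,\xi^{T,T})$, equation \eqref{run} gives $BX=WZ/16-\Xi$. Clearly $\ip{\bar Z}{WZ}\ge\mathcal E$. Every item has $w_v\ge b/(\mu n)$, so by Cauchy--Schwarz
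\[
\ip{\bar Z}\Xi^2\le\mathcal E\sum_v\frac{\|\Xi_v\|^2}{w_v}\le\mathcal E\cdot\frac{2T\sigma^2n^2\mu}b=\frac{\mathcal Eb}{45000}\le\Big(\frac{\mathcal E}{32}\Big)^2 .
\]
Consequently,
\[
\ip A{UV^\top}=\tfrac12\ip{\bar Z}{B\bar X}=\tfrac14\ip{\bar Z}{BX}\ge\mathcal E/128 .
\]
The definition of the weights gives $\kappa\le\mathcal E/b$. Hence $1\vee(\hat\kappa+1)\le\kappa+2\le73\,\mathcal E/b$, and $\ip AH\ge b/9344\ge4c_0b$. The posted value is at least $3c_0b$, so the test succeeds.

\medskip\noindent{\it Step 4: the remaining submatrix has small norm.} Let $\tilde B=W^{-1/2}BW^{-1/2}$. We claim that
\begin{equation}\label{small}
\|P_T\tilde BP_T\|\le1/8\qquad\text{whenever }\ \sum_vq_v\le b .
\end{equation}
Put $G=16\tilde B$ and $\lambda=\|P_TGP_T\|$, and assume $\lambda>0$. Fix the realized projections, and take expectations only over the noise in \eqref{scalar}. We have $\sum_vw_v\le3b/\mu$. For $v\notin\cC$, \eqref{good} gives $\nu_v^T\le2\|z_v^{T,T}\|^2\le2$. Therefore
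\begin{equation}\label{varup}
\E\|P_TW^{1/2}u^T\|^2=\sum_{v\notin\cC}w_v\nu_v^T\le6b/\mu .
\end{equation}

The matrix $P_TGP_T$ has zero diagonal blocks. A top right singular vector of its user--item block gives a unit vector $y$, supported on the items outside $\cC$, with $\|P_TGy\|=\lambda$. Let $y'=P_1GP_2\cdots P_{T-1}Gy$. It is supported on the items because $T-1$ is even, and $\|y'\|\ge\lambda^{T-1}$ by Lemma \ref{l:nested}.

Diagonal matrices commute, so \eqref{scalar} reads $W^{1/2}u^s=GP_{s-1}W^{1/2}u^{s-1}+16W^{-1/2}g^s$. Thus $\ip y{W^{1/2}u^T}$ equals $16\ip{W^{-1/2}y'}{g^1}$ plus a term independent of $g^1$. Since $\max_vw_v\le3b/\mu$, its variance is at least $256\sigma^2\lambda^{2(T-1)}\mu/(3b)$. Comparing with \eqref{varup},
\[
\lambda^{2(T-1)}\le\frac{18b^2}{256\mu^2\sigma^2}\le\frac{6400n^2T}\mu\le6400n^3T\le4^{T-1}.
\]
So $\lambda\le2$, which is \eqref{small}.

\medskip\noindent{\it Step 5: the certificate.} We show that every pair $(b,q)$ reached by the procedure, with its weights $W$, satisfies
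\begin{equation}\label{inv}
B\preceq W\qquad\text{and}\qquad\sum_vq_v\le b .
\end{equation}
Initially $q=0$ and $\|\tilde B\|=\|A\|/\sqrt m\le1$, so \eqref{inv} holds.

Suppose that it holds at the start of a round whose test fails. Changing the signs of the item coordinates turns $B$ into $-B$ and fixes $W$, so $\|\tilde B\|\le1$. For $y\in\R^d$, write $y_1=P_Ty$ and $y_2=y-y_1$. By \eqref{small},
\[
y^\top\tilde By\le\tfrac18\|y_1\|^2+2\|y_1\|\,\|y_2\|+\|y_2\|^2\le\tfrac14\|y_1\|^2+9\|y_2\|^2 .
\]
Thus $B\preceq\operatorname{diag}(w/4+9\,w\circ\mathbf 1_\cC)$. The updated weights are at least this large in every coordinate. By Step 3, $\sum_{v\in\cC}w_v<b/36$, so the updated $q$ has sum at most $b/4+9b/36=b/2$. This proves \eqref{inv} for the next pair.

Now take any $\tilde U\tilde V^\top\in\cA_\mu$, with factors as in the definition, and let $F$ be $\tilde U$ stacked above $\tilde V$. By \eqref{inv},
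\[
\ip A{\tilde U\tilde V^\top}=\tfrac12\operatorname{tr}(F^\top BF)\le\tfrac12\sum_vw_v\|F_v\|^2\le\tfrac12\Big(b+b+\sum_vq_v\Big)\le\tfrac32b .
\]
Hence $h_\mu(A)\le3b/2$ throughout. If a test succeeds at level $b$, then $\ip AH\ge c_0b\ge\frac23c_0h_\mu(A)=c_*h_\mu(A)$. If none succeeds, then $h_\mu(A)\le3b_{\min}/2$, and $H=0$ satisfies \eqref{oracle}. \qed

\subsection{Proof of Lemmas \ref{l:rad} and \ref{l:priv}}

\begin{proof}[Proof of Lemma \ref{l:rad}]
Grothendieck's inequality states that $h_1(A)\le1.79\max u^\top Av$, the maximum being over the $2^d$ pairs of sign vectors. Given $\omega$, each $u^\top(\chi\circ\omega)v$ is sub-Gaussian with variance proxy $\sum_{i,j}\omega_{ij}$. By the maximal inequality and Jensen's inequality, $\E\,h_1(\chi\circ\omega)\le1.79\sqrt{2dN\log2}\le3N\eta$.

For (ii), Seginer's theorem \cite{Seginer} bounds the expected spectral norm of a matrix with i.i.d.\ centered entries by $C$ times the expected largest Euclidean norm of a row or column. The squared row and column norms of $\chi\circ\omega$ are binomial with means at most $dk/n$, and $dk/n\ge\log d$. Chernoff's bound then gives $\E\|\chi\circ\omega\|\le C\sqrt{dk/n}=CN\eta/\sqrt{mn}$. Symmetrization gives $\E\|\omega-\E\omega\|\le2\E\|\chi\circ\omega\|$. The last claim follows from $h_\mu(A)\le\mu\sqrt{mn}\,\|A\|$.
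\end{proof}

\begin{proof}[Proof of Lemma \ref{l:priv}]
Put $\rho=\eps^2/(16\log(1/\delta))\le\eps/2$, and take two data sets that differ only in $\mathcal D_i$. For a fixed sequence of messages, the contributions of all other users agree. Let $\Delta_s$ be the difference between the two contributions of user $i$. By \eqref{cost}, $\Sigma:=\sum_s\|\Delta_s\|^2/\sigma_s^2\le2\rho$.

Under the first data set, with noise vectors $\xi_s$, the log-likelihood ratio of the messages is $\mathcal L=\sum_s\ip{\Delta_s}{\xi_s}/\sigma_s^2+\Sigma/2$. Successive conditioning shows that $\exp(\lambda\mathcal L-\lambda(\lambda+1)\Sigma/2)$ has mean one. So $\E e^{\lambda\mathcal L}\le e^{\lambda(\lambda+1)\rho}$ for $\lambda\ge0$. Taking $\lambda=(\eps-\rho)/(2\rho)$ gives
\[
\PP(\mathcal L>\eps)\le\exp\big(-(\eps-\rho)^2/(4\rho)\big)\le\delta .
\]
The sequence of messages therefore satisfies the privacy inequality. So do the outputs to the other users, which are functions of the messages and of unchanged records.
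\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABGMU} Arora, R., Bassily, R., Guzm\'an, C., Menart, M. and Ullah, E. (2022). Differentially private generalized linear models revisited. {\it NeurIPS}.

\bibitem{AHW} Auer, P., Herbster, M. and Warmuth, M. (1995). Exponentially many local minima for single neurons. {\it NIPS}.

\bibitem{BS} Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. {\it TCC}.

\bibitem{BUV} Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. {\it STOC}.

\bibitem{CWZ} Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

\bibitem{CZ} Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. {\it J. Mach. Learn. Res.} {\bf 14}.

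\bibitem{CKNFS} Calandrino, J., Kilzer, A., Narayanan, A., Felten, E. and Shmatikov, V. (2011). ``You might also like:'' privacy risks of collaborative filtering. {\it IEEE Symposium on Security and Privacy}.

\bibitem{Chien} Chien, S., Jain, P., Krichene, W., Rendle, S., Song, S., Thakurta, A. and Zhang, L. (2021). Private alternating least squares: practical private matrix completion with tighter rates. {\it ICML}. arXiv:2107.09802.

\bibitem{DPBW} Davenport, M., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. {\it Inf. Inference} {\bf 3}.

\bibitem{DNT} Dwork, C., Nikolov, A. and Talwar, K. (2015). Efficient algorithms for privately releasing marginals via convex relaxations. {\it Discrete Comput. Geom.} {\bf 53}.

\bibitem{EKKL} Eli\'a\v s, M., Kapralov, M., Kulkarni, J. and Lee, Y. T. (2020). Differentially private release of synthetic graphs. {\it SODA}.

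\bibitem{FZ} Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. {\it NeurIPS}.

\bibitem{FSS} Foygel, R., Srebro, N. and Salakhutdinov, R. (2012). Matrix reconstruction with the local max norm. {\it NIPS}. arXiv:1210.5196.

\bibitem{HP} Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. {\it NIPS}.

\bibitem{HHRRW} Hsu, J., Huang, Z., Roth, A., Roughgarden, T. and Wu, Z. S. (2014). Private matchings and allocations. {\it STOC}.

\bibitem{Jaggi} Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. {\it ICML}.

\bibitem{JTT} Jain, P., Thakkar, O. and Thakurta, A. (2018). Differentially private matrix completion revisited. {\it ICML}. arXiv:1712.09765.

\bibitem{KPRU} Kearns, M., Pai, M., Roth, A. and Ullman, J. (2014). Mechanism design in large games: incentives and privacy. {\it ITCS}.

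\bibitem{KL} Klein, P. and Lu, H.-I. (1996). Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING. {\it STOC}.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

\bibitem{LMSS} Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. {\it Combinatorica} {\bf 27}.

\bibitem{MM09} McSherry, F. and Mironov, I. (2009). Differentially private recommender systems: building privacy into the Netflix Prize contenders. {\it KDD}.

\bibitem{NEN} Nguyen, T. D., Ene, A. and Nguyen, H. L. (2026). Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.

\bibitem{Seginer} Seginer, Y. (2000). The expected norm of random matrices. {\it Combin. Probab. Comput.} {\bf 9}.

\bibitem{SS} Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. {\it COLT}.

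\bibitem{Tropp} Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. {\it SODA}.

\end{thebibliography}

\end{document}
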